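# The split feasibility problem, the shrinking projection method and the Kadec–Klee property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Takahashi's shrinking projection method for the split feasibility problem to a strictly convex and reflexive Banach space $E$, with an arbitrary normed target space and an arbitrary positive step size. The extended method converges strongly for every solvable problem if and only if $E$ has the Kadec–Klee property. Under this property it suffices to keep infinitely many of the generated pairs of half-spaces permanently. Every other prescribed retention rule, including the hybrid method, fails for some equivalent strictly convex, Fréchet differentiable Kadec–Klee norm on each infinite-dimensional reflexive space. If $E$ is uniformly convex, all retention rules work.

*2020 Mathematics Subject Classification.* 47J25, 46B20, 46B03.

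*Key words and phrases.* Split feasibility problem, shrinking projection method, hybrid method, generalized projection, Kadec–Klee property.

## 1. Introduction

Let $A:E\to F$ be a bounded linear operator between real Banach spaces, and let $C\subset E$ and $D\subset F$ be closed convex sets. The *split feasibility problem*, which goes back to Censor and Elfving [2], asks for a point of $C\cap A^{-1}D$. Two standard ways of obtaining a strongly convergent sequence are the hybrid method of Nakajo and Takahashi [14], whose idea goes back to Haugazeau [6], and the shrinking projection method of Takahashi, Takeuchi and Kubota [19]. The first uses two half-spaces at each step, while the second keeps all the half-spaces found so far. Using the second method, Takahashi [17] proved the following two theorems.

**Theorem 1.1** ([17, Theorem 3.2]). *Assume that $E$ is a Hilbert space, $F$ is uniformly convex with a Fréchet differentiable norm, $C\cap A^{-1}D\ne\emptyset$ and $0<r\|A\|^2\le2$. Take $u_n\to u$, $x_1\in E$ and $C_1=E$, and put*
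$$\begin{cases}z_n=P_C\big(x_n-rA^*J_F(Ax_n-P_DAx_n)\big),\\ C_{n+1}=\{q\in C_n:\|z_n-q\|\le\|x_n-q\|\},\\ x_{n+1}=P_{C_{n+1}}u_{n+1}.\end{cases}$$
*Then $x_n\to P_{C\cap A^{-1}D}u$.*

**Theorem 1.2** ([17, Theorem 3.3]). *Assume that $E$ and $F$ are uniformly convex and smooth, $C\cap A^{-1}D\ne\emptyset$ and $0<r\|A\|^2<1$. Take $x_1\in E$ and $C_1=C$, and put*
$$\begin{cases}z_n=x_n-rJ_E^{-1}A^*J_F(Ax_n-P_DAx_n),\\ C_{n+1}=\{q\in C_n:\langle z_n-q,J_E(x_n-z_n)\rangle\ge0\},\\ x_{n+1}=P_{C_{n+1}}x_1.\end{cases}$$
*Then $x_n\to P_{C\cap A^{-1}D}x_1$.*

He asked whether Theorem 1.1 has counterparts for a Banach space $E$, for generalized projections, and for the hybrid method.

Several results bear on these questions. Schöpfer, Schuster and Louis [15] studied the problem in $p$-uniformly convex and uniformly smooth spaces. Ma, Wang and Chang [12] proved a shrinking projection theorem for a 2-uniformly convex and 2-uniformly smooth $E$ and a smooth, strictly convex and reflexive $F$. Zhou, Tan and Li [23] proved one for two $p$-uniformly convex and uniformly smooth spaces. Hybrid methods were treated by Takahashi [16] and, with generalized projections as well, by Kawasaki and Manaka [9]. See also [18, 20] for split common fixed point problems. To our knowledge, all these results require $E$ to be uniformly convex.

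For relatively nonexpansive mappings, Kimura and Takahashi [10] showed that the shrinking projection method works in strictly convex and reflexive spaces with the Kadec–Klee property and a Fréchet differentiable norm. The role of this property for projections onto varying convex sets is classical [5, 7, 22], and our sufficiency proof follows this line. Those results do not decide whether the property is needed for the particular sets that the algorithm produces.

In this paper we give one iteration which contains the iterations of Theorems 1.1 and 1.2. The set $\{q:\|z_n-q\|\le\|x_n-q\|\}$ need not be convex in a Banach space, so we use a half-space which coincides with it in the setting of Theorem 1.1. For a strictly convex and reflexive $E$ we prove the following.

- If $E$ has the Kadec–Klee property and infinitely many steps are retained permanently, the iteration converges strongly for every solvable problem, every normed space $F$ and every $r>0$. It also converges with generalized projections if, in addition, $F$ is strictly convex and reflexive and both norms are Fréchet differentiable (Theorem 3.2).
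- If $E$ is uniformly convex, the metric version converges under every retention rule, and in particular for the hybrid method, with any convergent sequence $\{u_n\}$ (Theorem 3.4).
- For the metric version, the Kadec–Klee property is necessary in each individual space, even when $F=\mathbb R$ (Theorem 3.6).
- If only finitely many steps are retained permanently, the metric version can fail in a Kadec–Klee space, even one isomorphic to $\ell^2$ (Theorem 3.7).

The first two results answer the three questions for this form of the iteration. The last two show that both hypotheses of the metric case of Theorem 3.2 are sharp.

## 2. Preliminaries

All spaces are real, and $\mathbb N=\{1,2,\dots\}$. For a normed space $X$, we write $\langle x,f\rangle$ or $f(x)$ for the value of $f\in X^*$ at $x$, and $d(x,Z)$ for the distance from $x$ to a set $Z$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The space $X$ has the *Kadec–Klee property* if $x_n\to x$ whenever $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$.

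A uniformly convex Banach space is strictly convex and reflexive, has the Kadec–Klee property, and satisfies
$$\|a_n\|\to\rho,\quad\|b_n\|\to\rho,\quad\liminf_n\Big\|\frac{a_n+b_n}2\Big\|\ge\rho\quad\Longrightarrow\quad a_n-b_n\to0.\tag{2.1}$$

The duality mapping is given by $J_Xx=Jx=\{f\in X^*:f(x)=\|x\|^2=\|f\|^2\}$. It is single-valued if $X$ is smooth. If $X$ is strictly convex and reflexive, then $J^{-1}:X^*\to X$ is single-valued, and each $x$ has a unique nearest point $P_Zx$ in each nonempty closed convex set $Z$. If the norm is Fréchet differentiable, Šmulian's criterion gives
$$\|f_n\|\to\|x\|,\quad f_n(x)\to\|x\|^2\quad\Longrightarrow\quad f_n\to Jx,\tag{2.2}$$
and in particular $J$ is norm-to-norm continuous. See [4, 13] for these facts.

For a nonempty closed convex subset $Z$ of any normed space $X$, put
$$R_Zx=\{f\in X^*:\ \|f\|=d(x,Z),\ \ \langle x-q,f\rangle\ge d(x,Z)^2\ \ \forall q\in Z\}.$$

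**Lemma 2.1.** *The set $R_Zx$ is nonempty. If $z\in Z$ is a nearest point to $x$ and $f\in R_Zx$, then $f\in J(x-z)$ and $\langle z-q,f\rangle\ge0$ for all $q\in Z$. In particular, $R_Zx=\{J(x-z)\}$ if $X$ is smooth.*

*Proof.* Let $\delta=d(x,Z)$. If $\delta=0$, then $R_Zx=\{0\}$. Otherwise, separating $Z$ from the open ball with center $x$ and radius $\delta$ gives a unit functional $g$ with $g(x-q)\ge\delta$ on $Z$, and $\delta g\in R_Zx$. The other assertions follow from $\delta^2\le\langle x-z,f\rangle\le\|x-z\|\|f\|=\delta^2$. □

Now let $X$ be smooth, strictly convex and reflexive, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only for $x=y$.

**Lemma 2.2** ([1, 8]). *If $Z\subset X$ is nonempty, closed and convex, then $\phi(\cdot,x)$ has a unique minimizer $Q_Zx$ on $Z$, called the generalized projection of $x$. A point $z\in Z$ equals $Q_Zx$ if and only if $\langle z-q,Jx-Jz\rangle\ge0$ for all $q\in Z$.*

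**Lemma 2.3.** *Let $X$ be strictly convex and reflexive with a Fréchet differentiable norm. If $x_n\to x$, $\{v_n\}$ is bounded and $\langle x_n-v_n,Jx_n-Jv_n\rangle\to0$, then $v_n\rightharpoonup x$ and $Jv_n\to Jx$.*

*Proof.* We have $\phi(x_n,v_n)+\phi(v_n,x_n)=2\langle x_n-v_n,Jx_n-Jv_n\rangle\to0$. Since $x_n\to x$ and $Jx_n\to Jx$, it follows that $\phi(v_n,x)\to0$ and $\phi(x,v_n)\to0$. By the first limit, each weak cluster point $v$ of $\{v_n\}$ satisfies $\phi(v,x)=0$, so $v_n\rightharpoonup x$. By the second, $\|Jv_n\|\to\|x\|$ and $\langle x,Jv_n\rangle\to\|x\|^2$. Now apply (2.2). □

The next lemma follows from Troyanski's renorming theorem and Asplund averaging.

**Lemma 2.4** ([21]; see also [4, Chapter VII]). *Every reflexive Banach space has an equivalent norm which is strictly convex, is Fréchet differentiable and has the Kadec–Klee property.*

## 3. Main results

Throughout this section, $E$ is a strictly convex and reflexive Banach space, $F$ is a normed space, and $A:E\to F$ is bounded and linear. The sets $K,C\subset E$ and $D\subset F$ are closed and convex, and
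$$S=K\cap C\cap A^{-1}D\neq\emptyset.$$
The main case is $K=E$; the set $K$ serves to include Theorem 1.2. We fix numbers $r,\kappa>0$.

We first associate a half-space with a point $x_n\in E$. In the *metric version* we take
$$\begin{cases}w_n\in R_DAx_n,\qquad \mu_n=\|w_n\|^2,\\ y_n=x_n-rJ_E^{-1}A^*w_n,\qquad z_n=P_Cy_n,\qquad b_n\in R_Cy_n.\end{cases}\tag{M}$$
In the *generalized version* we assume in addition that $F$ is strictly convex and reflexive and that both norms are Fréchet differentiable, and we take
$$\begin{cases}w_n=J_FAx_n-J_FQ_DAx_n,\qquad \mu_n=\langle Ax_n-Q_DAx_n,w_n\rangle,\\ y_n=J_E^{-1}(J_Ex_n-rA^*w_n),\qquad z_n=Q_Cy_n,\qquad b_n=J_Ey_n-J_Ez_n.\end{cases}\tag{G}$$
The two maps $x_n\mapsto z_n$ come from [17, Lemma 3.1]. In both versions, put $\tau_n=\langle x_n-z_n,b_n\rangle$ and
$$(h_n,\sigma_n)=\begin{cases}(rA^*w_n+b_n,\ r\mu_n+\tau_n)&\text{if }\tau_n\ge-r\mu_n/2,\\ (rA^*w_n,\ r\mu_n)&\text{otherwise,}\end{cases}\tag{3.1}$$
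$$H_n=\big\{q\in E:\langle x_n-q,h_n\rangle\ge\min\{\sigma_n,\kappa\|h_n\|^2\}\big\}.\tag{3.2}$$
Adding two valid inequalities in this way is the familiar device of surrogate cuts; compare [3]. Since $\mu_n\ge0$, we have
$$\sigma_n\ge r\mu_n/2\ge0\quad\text{and}\quad\sigma_n\ge\tau_n.\tag{3.3}$$

**Lemma 3.1.** *For any sequence $\{x_n\}$ in $E$, we have $C\cap A^{-1}D\subset H_n$. Suppose that $\{x_n\}$ is bounded and $d(x_n,H_n)\to0$.*

1. *In version (M), every weak cluster point of $\{x_n\}$ belongs to $C\cap A^{-1}D$.*
2. *In version (G), if $x_n\to p$, then $p\in C\cap A^{-1}D$.*

*Proof.* Let $q\in C\cap A^{-1}D$. Lemmas 2.1 and 2.2 give $\langle x_n-q,A^*w_n\rangle\ge\mu_n$ and $\langle x_n-q,b_n\rangle\ge\tau_n$. Hence
$$\sigma_n\le\langle x_n-q,h_n\rangle,\tag{3.4}$$
and so $q\in H_n$.

Now let $\Lambda=\sup_n\|x_n-q\|<\infty$. Comparison with $q$ and $Aq$ in the definitions of the distances and projections shows that $\{w_n\}$, $\{y_n\}$, $\{z_n\}$, $\{b_n\}$ and $\{h_n\}$ are bounded, as is $\{Q_DAx_n\}$ in (G). If $h_n=0$, then $\sigma_n=0$. Otherwise $d(x_n,H_n)=\min\{\sigma_n/\|h_n\|,\kappa\|h_n\|\}$. Since $\sigma_n\le\Lambda\|h_n\|$ by (3.4), in all cases
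$$\sigma_n\le\max\{\|h_n\|,\Lambda/\kappa\}\,d(x_n,H_n)\to0.$$
By (3.3), $\mu_n\to0$ and $\limsup_n\tau_n\le0$.

In (M) we obtain $w_n\to0$, and hence $x_n-y_n\to0$. From $\tau_n=\langle x_n-y_n,b_n\rangle+\|b_n\|^2$ we get $b_n\to0$. Thus $d(Ax_n,D)\to0$ and $d(x_n,C)\to0$. Both distances are continuous convex functions of $x_n$, so they are weakly lower semicontinuous. This proves (1).

In (G), Lemma 2.3 and $\mu_n\to0$ give $Q_DAx_n\rightharpoonup Ap$ and $w_n\to0$. Hence $Ap\in D$, and
$$0\le\langle x_n-z_n,J_Ex_n-J_Ez_n\rangle=\tau_n+r\langle x_n-z_n,A^*w_n\rangle$$
tends to $0$. By Lemma 2.3 again, $z_n\rightharpoonup p$, so $p\in C$. □

A *retention rule* is a function $N:\mathbb N\to\mathbb N\cup\{\infty\}$ with $N(i)\ge i$. The half-spaces found at step $i$ are used up to step $N(i)$. We call $N$ *permanent* if $N(i)=\infty$ for infinitely many $i$; these indices may be arbitrarily sparse.

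Let $x_1\in E$, $u_n\to u$ in $E$, $C_1=K$ and $W_1=E$. For $n\in\mathbb N$, define $H_n$ by (3.2) and put
$$\begin{cases}C_{n+1}=K\cap\bigcap_{i:\ i\le n\le N(i)}(H_i\cap W_i),\\ x_{n+1}=P_{C_{n+1}}u_{n+1},\qquad j_{n+1}\in R_{C_{n+1}}u_{n+1},\\ W_{n+1}=\{q\in E:\langle x_{n+1}-q,j_{n+1}\rangle\ge0\}.\end{cases}\tag{3.5}$$
In version (G), the second line is replaced by $x_{n+1}=Q_{C_{n+1}}u_{n+1}$ and $j_{n+1}=J_Eu_{n+1}-J_Ex_{n+1}$.

By Lemmas 2.1, 2.2 and 3.1 and induction, $S\subset C_n\subset W_n$, so the iteration is well defined. The rule $N\equiv\infty$ gives $C_{n+1}=C_n\cap H_n$, which is the shrinking projection method. The rule $N(i)=i$ gives $C_{n+1}=K\cap H_n\cap W_n$, which is the hybrid method.

Put $\psi(x,y)=\|x-y\|^2$ in (M) and $\psi=\phi$ in (G). Then
$$\psi(x_n,u_n)\le\psi(q,u_n)\qquad\forall q\in W_n,\ n\ge2.\tag{3.6}$$
In (G) this is Lemma 2.2. In (M) it follows from $\|j_n\|=\|u_n-x_n\|$ and $\langle u_n-q,j_n\rangle\ge\|j_n\|^2$. Taking $q\in S$, we see that $\{x_n\}$ is bounded.

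**Theorem 3.2.** *Let $E$ be a strictly convex and reflexive Banach space with the Kadec–Klee property, let $S\neq\emptyset$, and let $N$ be permanent. Let $r,\kappa>0$, $x_1\in E$ and $u_n\to u$, and let $\{x_n\}$ be generated by (3.5).*

1. *In version (M), with any normed space $F$, we have $x_n\to P_Su$.*
2. *In version (G), where $F$ is strictly convex and reflexive and both norms are Fréchet differentiable, we have $x_n\to Q_Su$.*

*Proof.* Put $T=\{i:N(i)=\infty\}$ and $L=K\cap\bigcap_{i\in T}(H_i\cap W_i)$. Then $S\subset L$. For $i\in T$ and $n>i$ we have $x_n\in K\cap H_i\cap W_i$, so every weak cluster point of $\{x_n\}$ lies in $L$. Let $p$ be the unique minimizer of $\psi(\cdot,u)$ on $L$.

We claim that $x_{n_k}\to p$ for every subsequence such that $p\in W_{n_k}$ for all $k$. Indeed, $\psi(\cdot,u_n)\to\psi(\cdot,u)$ uniformly on bounded sets; in (G) this uses $J_Eu_n\to J_Eu$. Hence (3.6) gives
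$$\limsup_k\psi(x_{n_k},u)\le\psi(p,u).$$
By weak lower semicontinuity and the uniqueness of $p$, we get $x_{n_k}\rightharpoonup p$. The same inequality then yields $\|x_{n_k}-u\|\to\|p-u\|$ in (M) and $\|x_{n_k}\|\to\|p\|$ in (G). The Kadec–Klee property proves the claim.

By the claim, $x_i\to p$ as $i\to\infty$ in $T$. For these indices $d(x_i,H_i)\le\|x_i-p\|\to0$. Lemma 3.1, applied to this subsequence, shows that $p\in C\cap A^{-1}D$, and so $p\in S$. Consequently $p\in W_n$ for every $n$, and the claim gives $x_n\to p$. Since $p\in S\subset L$, the point $p$ also minimizes $\psi(\cdot,u)$ on $S$. □

**Remark 3.3.** Theorems 1.1 and 1.2 are special cases of Theorem 3.2 (1) with $N\equiv\infty$, and the iterates are the same.

(a) Let $E$ be a Hilbert space, $K=E$, $\kappa=1/2$ and $r\|A\|^2\le2$. Put $a_n=rA^*w_n$. Then $\|a_n\|^2\le2r\mu_n$ and $x_n-z_n=a_n+b_n$. Therefore $\tau_n=\langle a_n+b_n,b_n\rangle\ge-\|a_n\|^2/4\ge-r\mu_n/2$. It follows that $h_n=x_n-z_n$ and
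$$\sigma_n\ge\tfrac12\|a_n\|^2+\langle a_n,b_n\rangle+\|b_n\|^2\ge\tfrac12\|h_n\|^2.$$
Thus $H_n=\{q:\|z_n-q\|\le\|x_n-q\|\}$, as in Theorem 1.1.

(b) Let $E$ be smooth, let $K$ be the given constraint set in $E$, and take $C=E$, $\kappa=1$, $u_n=x_1$ and $r\|A\|^2\le1$. Then $b_n=0$, $h_n=J_E(x_n-z_n)$ and $\sigma_n=r\mu_n\ge\|h_n\|^2$. Thus $H_n=\{q:\langle z_n-q,J_E(x_n-z_n)\rangle\ge0\}$, as in Theorem 1.2.

Theorem 3.2 (1) also covers, for example, $F=L^1$ or $L^\infty$, with $E$ the $\ell^2$-sum of the spaces $(\mathbb R^k,\|\cdot\|_{k+1})$. This $E$ has no equivalent uniformly convex norm.

Next we treat rules which need not be permanent. Since $u_n$ varies, $\{\|x_n-u_n\|\}$ need not be monotone, and we work with its lower limit.

**Theorem 3.4.** *Let $E$ be a uniformly convex Banach space, let $F$ be a normed space and let $S\ne\emptyset$. For every retention rule, all $r,\kappa>0$, $x_1\in E$ and $u_n\to u$, a sequence generated by (3.5) in version (M) converges strongly to $P_Su$.*

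*Proof.* Put $p=P_Su$, $\rho_n=\|x_n-u_n\|$ and $\rho=\liminf_n\rho_n$. By (3.6), $\limsup_n\rho_n\le\|p-u\|$.

Choose $n_k\to\infty$ with $\rho_{n_k+1}\to\rho$. Since $x_{n_k+1}\in W_{n_k}$, we have
$$\rho_{n_k}\le\|x_{n_k+1}-u_{n_k}\|\to\rho,$$
and hence $\rho_{n_k}\to\rho$. The midpoint of $x_{n_k}$ and $x_{n_k+1}$ lies in $W_{n_k}$, so its distance from $u_{n_k}$ is at least $\rho_{n_k}$. By (2.1), $x_{n_k+1}-x_{n_k}\to0$. As $x_{n_k+1}\in H_{n_k}$, Lemma 3.1 shows that a weak cluster point $\bar x$ of $\{x_{n_k}\}$ belongs to $S$. Therefore $\|p-u\|\le\|\bar x-u\|\le\rho$.

We have proved that $\rho_n\to\|p-u\|$. Since $(x_n+p)/2\in W_n$, (3.6) and (2.1) give $x_n\to p$. □

We turn to necessity. Both counterexamples use the next lemma, which realizes a prescribed sequence as the iterates of a problem with $F=\mathbb R$. For a retention rule $N$, put
$$M(1)=\infty,\qquad M(n)=\max\{N(n),N(n+1)\}\quad(n\ge2).$$

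**Lemma 3.5.** *Let $v_n\in E$, $\xi_n\in E^*$ and $t_n>0$, and put $c_0=2v_1$ and $c_n=v_n+t_nv_{n+1}$. Assume that for all $n\in\mathbb N$:*

- (i) $\xi_n(v_n)=\|\xi_n\|\|v_n\|=1$;
- (ii) $\xi_{n+1}(v_n)=1-t_n/2$;
- (iii) $\xi_{n+1}(c_m)\ge\xi_{n+1}(c_n)$ *for all* $m\ge0$;
- (iv) $\xi_n(v_m)\ge1$ *for all integers $m$ with* $n\le m\le M(n)$.

*Let $C$ be the closed convex hull of $\{c_m:m\ge0\}$, let $A=\xi_1$, and take*
$$F=\mathbb R,\quad D=[1,\infty),\quad K=E,\quad r\|A\|^2=2,\quad\kappa=\tfrac12,\quad x_1=u_n=0.\tag{3.7}$$
*Then $S=C$, and the sequence given by $x_{n+1}=v_n$ is generated by (3.5) in version (M). If $E$ is smooth, it is the only such sequence.*

*Proof.* By (iv), $Av_m\in D$ and $Ac_m\in D$ for all $m$, so $S=C$. Put $G_0=E$ and $G_n=\{q:\xi_n(q)\ge1\}$. By (i), $v_n=P_{G_n}0$ and $J_E^{-1}\xi_n=\|\xi_n\|^2v_n$.

At $x_1=0$ we have $w_1=-1$ and $y_1=2v_1\in C$. Hence $b_1=0$, $h_1=-r\xi_1$ and $\sigma_1=r=\|h_1\|^2/2$. Thus $H_1=G_1$.

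Suppose that $H_i=G_i$ and $W_i=G_{i-1}$ for $i\le n$. By (iv), $v_n\in C_{n+1}\subset G_n$, so $x_{n+1}=v_n$. We may take $j_{n+1}=-\|v_n\|^2\xi_n$, which gives $W_{n+1}=G_n$.

Since $Av_n\in D$, we have $w_{n+1}=0$ and $y_{n+1}=v_n$. By (iii), $\xi_{n+1}(q-v_n)\ge t_n$ for all $q\in C$. Together with (i), this shows that $z_{n+1}=c_n$ and that we may take $b_{n+1}=-t_n\|v_{n+1}\|^2\xi_{n+1}$. Then $h_{n+1}=b_{n+1}$ and $\sigma_{n+1}=\|b_{n+1}\|^2$. By (ii),
$$H_{n+1}=\{q:\xi_{n+1}(q-v_n)\ge t_n/2\}=G_{n+1}.$$
This finishes the induction. If $E$ is smooth, all choices are unique by Lemma 2.1. □

**Theorem 3.6.** *Let $E$ be a strictly convex and reflexive Banach space without the Kadec–Klee property, and let $N$ be any retention rule. Then there is a solvable problem of the form (3.7) for which version (M) generates a sequence that does not converge strongly.*

*Proof.* There are unit vectors $a_j,p$ and a number $0<\gamma\le1/100$ with $a_j\rightharpoonup p$ and $\|a_j-p\|\ge100\gamma$. Fix $f\in J_Ep$. We use two observations.

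First, every sequence of unit vectors on which $f$ tends to $1$ converges weakly to $p$, by reflexivity and strict convexity.

Second, if $Y$ is a finite-dimensional subspace containing $p$, then $d(a_j,Y)\ge40\gamma$ for large $j$. Otherwise, along a subsequence, $\|a_j-p-q_j\|<40\gamma$ with $q_j\in Y$ and $q_j\to q$. Weak lower semicontinuity gives $\|q\|\le40\gamma$. Then $\limsup_j\|a_j-p\|\le80\gamma$ along this subsequence, a contradiction.

*Step 1.* Put $l_0=0$. We construct numbers $0<s_n\le2^{-n}\gamma/20$, unit functionals $l_n$ with $l_n(p)=0$, and vectors $p_n$ such that, with $g_n=f+s_n(l_n-l_{n-1})$,
$$f(p_n)=1,\qquad\|p_n\|\le2,\qquad g_n(p_n)=\|g_n\|\|p_n\|\ge1,\tag{3.8}$$
$$l_n(p_m)=0\ \ (m<n),\qquad l_n(p_n)\ge37\gamma,\qquad|l_n(p_m)|\le2\gamma\ \ (m>n).\tag{3.9}$$

Suppose that the objects with indices less than $n$ have been chosen. By the first observation, we can take $s_n$ so small that
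$$\|y\|=1,\ \ f(y)\ge1-2s_n\quad\Longrightarrow\quad|l_i(y)|\le\gamma\ \ \text{for all }i<n.\tag{3.10}$$
Let $Y=\operatorname{span}\{p,p_1,\dots,p_{n-1}\}$. Choose $j$ with $d(a_j,Y)\ge40\gamma$ and $f(a_j)\ge1-\gamma s_n$. The Hahn–Banach theorem gives a unit functional $l_n$ which vanishes on $Y$ and satisfies $l_n(a_j)\ge40\gamma$. Let $y$ be a unit vector with $g_n(y)=\|g_n\|$. Applying (3.10) to $a_j$, we get
$$g_n(y)\ge g_n(a_j)\ge1+38\gamma s_n.$$
Hence $f(y)\ge1-2s_n$ and $(l_n-l_{n-1})(y)\ge38\gamma$. By (3.10), $l_n(y)\ge37\gamma$. Since $1/2\le f(y)\le1$, the vector $p_n=y/f(y)$ has the required properties.

*Step 2.* We have $|g_n(p_m)-1|\le4s_n$ for all $m,n$, and $g_{n+1}(p_n)<1\le g_{n+1}(p_{n+1})$. Therefore
$$\omega_n=\frac{g_{n+1}(p_n)}{g_{n+1}(p_{n+1})}\in[1-8s_{n+1},1].$$
Define $\delta_1=\gamma$ and $\delta_{n+1}=\delta_n/2+(1-\delta_n)(1-\omega_n)$. Since $8s_{n+1}\le2^{1-n}\gamma/10$, induction gives
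$$2^{1-n}\gamma\le\delta_n\le\gamma,\qquad\delta_{n+1}\le\tfrac35\delta_n,\qquad s_n\le\delta_n/40.\tag{3.11}$$
Put
$$v_n=(1-\delta_n)p_n,\qquad\xi_n=\frac{g_n}{g_n(v_n)},\qquad t_n=\frac{\delta_n}{1-\delta_{n+1}},$$
so that $c_n=(1-\delta_n)p_n+\delta_np_{n+1}$ for $n\ge1$.

*Step 3.* We verify the conditions of Lemma 3.5. Condition (i) follows from (3.8). Condition (ii) follows from the identity $(1-\delta_n)\omega_n=1-\delta_{n+1}-\delta_n/2$.

For (iii), put $l=l_{n+1}-l_n$. By (3.8) and (3.9), we have $l(p_n)\le-37\gamma$, $l(p_m)\ge-4\gamma$ for $m\ne n$, and $|l(p_m)|\le4$ for all $m$. Thus, for $m\ge1$ with $m\neq n$,
$$l(c_n)\le-37\gamma(1-\gamma)+4\gamma<-8\gamma\le l(c_m).$$
Since $f(c_m)=f(c_n)=1$, this gives $g_{n+1}(c_m)>g_{n+1}(c_n)$. Also
$$g_{n+1}(c_0)\ge2(1-\gamma)(1-4s_{n+1})>1>g_{n+1}(c_n).$$

For (iv), let $m>n$. By (3.11),
$$g_n(v_m)-g_n(v_n)\ge\delta_n-\delta_m-8s_n\ge\tfrac25\delta_n-\tfrac15\delta_n>0.$$

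Lemma 3.5 therefore applies. Finally, $\|v_{n+1}-v_n\|\ge l_{n+1}(v_{n+1}-v_n)\ge36\gamma$, so $\{v_n\}$ does not converge strongly. □

The next theorem shows that permanence cannot be weakened, however long the half-spaces are kept before they are discarded. The smoothing of a norm by a locally finite sum, used in its proof, is a standard device; compare [4, Chapter V].

**Theorem 3.7.** *Let $X$ be an infinite-dimensional reflexive Banach space and let $N$ be a retention rule which is not permanent. Then $X$ has an equivalent strictly convex and Fréchet differentiable norm with the Kadec–Klee property for which the following holds. There is a solvable problem of the form (3.7) such that the sequence generated by version (M) satisfies $\inf_{n\ge2}d(x_n,S)>0$.*

*Proof.* Let $|\cdot|$ be a norm on $X$ given by Lemma 2.4.

*Step 1: the sequences.* Take a normalized basic sequence in $X$ (see [11, Theorem 1.a.5]) and extend its coordinate functionals to a bounded sequence in $X^*$. After passing to a subsequence, these functionals converge weakly. Their limit vanishes on the basic sequence, so we may subtract it. Relabeling, we obtain bounded vectors $e_0,e_1,\dots,a_1,a_2,\dots$ with bounded biorthogonal functionals $e_m^*,a_k^*$ such that $e_m^*\rightharpoonup0$ and $a_k^*\rightharpoonup0$.

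Since $N$ is not permanent, $M(n)$ is finite for all large $n$. Choose integers $0=m_0<m_1<\cdots$ such that $M(n)\le m_{k+1}$ whenever $n\le m_k$ and $M(n)<\infty$. Define $k(n)=k$ for $m_{k-1}<n\le m_k$. Put $\varepsilon_m=2^{-m}/100$, $\rho_m=1-\varepsilon_m$ and
$$v_m=e_0+a_{k(m)}+e_m,\qquad\zeta_n=\begin{cases}0.9\,e_0^*+0.1\,(a_{k(n)}^*+a_{k(n)+1}^*)&\text{if }M(n)<\infty,\\ e_0^*&\text{if }M(n)=\infty.\end{cases}$$
Then $\zeta_n(v_m)\in\{0.9,1\}$, and $\zeta_n(v_m)=1$ for $n\le m\le M(n)$. Let
$$\xi_n=\zeta_n-\sum_{m=1}^{n-1}\varepsilon_me_m^*-\beta_ne_{n-1}^*,$$
where $\beta_1=0$ and, for $n\ge2$, the number $\beta_n\in(0,1/4)$ is chosen so that $\xi_n(v_{n-1})=3/4$. Then
$$\begin{aligned}&\xi_n(v_m)=1&&(n\le m\le M(n)),\\ &7/8\le\xi_n(v_m)\le1&&(m\ne n-1),\\ &\xi_n(v_m)\le\rho_m&&(m<n).\end{aligned}\tag{3.12}$$
Moreover, $\xi_n\rightharpoonup\xi=0.9\,e_0^*-\sum_{m\ge1}\varepsilon_me_m^*$, and $0\le\xi(v_m)\le0.9$.

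Take $t_n=1/2$. Conditions (ii) and (iv) of Lemma 3.5 hold by construction. Condition (iii) holds because $\xi_{n+1}(c_n)=5/4$, $\xi_{n+1}(c_0)\ge3/2$, and $\xi_{n+1}(c_m)\ge7/8+3/8=5/4$ for all other $m$. It remains to find a norm for which (i) holds.

*Step 2: the norm.* Put $\hat v_n=v_n/\rho_n$ and $\hat\xi_n=\rho_n\xi_n$. By (3.12),
$$\hat\xi_n(\hat v_n)=1,\qquad0\le\hat\xi_n(\hat v_m)\le\rho_n/\rho_{n+1}<1\quad(m\ne n).$$
Let $\alpha_0=0.99$, and choose $\alpha_n\in(\rho_n/\rho_{n+1},1)$ for $n\ge1$. Then $\alpha_n\ge0.99$ for all $n$. Define
$$\nu_0(x)^2=(1.05\,\xi(x))^2+\eta_0^2|x|^2,\qquad\nu_n(x)^2=\hat\xi_n(x)^2+\eta_n^2\,|x-\hat\xi_n(x)\hat v_n|^2\quad(n\ge1).$$
Since $\{\hat v_m\}$ is bounded and $1.05\,|\xi(\hat v_m)|<0.96$, we can choose positive numbers $\eta_n\to0$ such that
$$\nu_n(\hat v_m)\le\alpha_n\qquad(n\ge0,\ m\ge1,\ m\ne n).\tag{3.13}$$

Each $\nu_n$ is induced by an isomorphic embedding of $X$ into $\mathbb R\oplus_2(X,|\cdot|)$. It is therefore an equivalent norm which is strictly convex, is Fréchet differentiable and has the Kadec–Klee property. The norms $\nu_n$ have a common Lipschitz constant, and
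$$\lim_n\nu_n(x)=|\xi(x)|\le\nu_0(x)/1.05.\tag{3.14}$$
Put
$$\Phi_n(x)=\left(\frac{\max\{\nu_n(x)-\alpha_n,0\}}{1-\alpha_n}\right)^2,\qquad\Phi=\sum_{n\ge0}\Phi_n,\qquad B=\{x:\Phi(x)\le1\}.$$
The function $\Phi$ is convex, even and lower semicontinuous, and it vanishes near $0$. Also $\nu_n\le1$ on $B$ for every $n$. Hence $B$ is the closed unit ball of an equivalent norm $\|\cdot\|$.

On the open set $U=\{x:\nu_0(x)<1.02\}\supset B$, the limit in (3.14) is less than $0.98$. By the common Lipschitz bound, each point of $U$ has a neighborhood on which all but finitely many $\Phi_n$ vanish. Thus $\Phi$ is continuously Fréchet differentiable on $U$, and the unit sphere of $\|\cdot\|$ is $\{x:\Phi(x)=1\}$.

*Step 3: properties of the norm.* On the unit sphere, convexity gives $\langle x,\Phi'(x)\rangle\ge\Phi(x)-\Phi(0)=1$. The implicit function theorem, applied to $\Phi(x/t)=1$, shows that $\|\cdot\|$ is Fréchet differentiable.

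Let $\|x\|=1$, and choose $n$ with $\Phi_n(x)>0$. Near $x$ the function $\Phi_n$ is strictly convex, and hence so is $\Phi$. So $x$ is not the midpoint of a nondegenerate segment in the sphere. This proves strict convexity.

With the same $x$ and $n$, let $q_k\rightharpoonup x$ and $\|q_k\|=1$. Since $\Phi(q_k)=\Phi(x)$ and $\sum_{m\ne n}\Phi_m$ is weakly lower semicontinuous, we have $\limsup_k\Phi_n(q_k)\le\Phi_n(x)$. Therefore $\limsup_k\nu_n(q_k)\le\nu_n(x)$, and the Kadec–Klee property of $\nu_n$ gives $q_k\to x$. Thus $\|\cdot\|$ has the Kadec–Klee property.

Finally, $\nu_n(\hat v_n)=1$ and (3.13) give $\Phi(\hat v_n)=1$, so $\|\hat v_n\|=1$. Since $|\hat\xi_n|\le\nu_n\le1$ on $B$ and $\hat\xi_n(\hat v_n)=1$, we have $\|\hat\xi_n\|=1$. This is condition (i). By Lemma 3.5 and its proof, $x_{n+1}=v_n$ and
$$d(x_{n+1},S)=\|c_n-v_n\|=\rho_{n+1}/2>0.49.\qquad\square$$

To summarize, say that $(E,N)$ has the *convergence property* if, for every solvable problem and all $r,\kappa>0$, $x_1\in E$ and $u_n\to u$, every sequence generated by (3.5) in version (M) converges strongly to $P_Su$. Theorems 3.2, 3.6 and 3.7 give the following.

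**Corollary 3.8.**

1. *Let $N$ be permanent, as it is for the shrinking projection method, and let $E$ be strictly convex and reflexive. Then $(E,N)$ has the convergence property if and only if $E$ has the Kadec–Klee property.*
2. *Let $X$ be an infinite-dimensional reflexive Banach space. A retention rule $N$ is permanent if and only if $(E,N)$ has the convergence property for every equivalent renorming $E$ of $X$ which is strictly convex and has the Kadec–Klee property.*

For the hybrid rule, the class of spaces with the convergence property contains the uniformly convex spaces and is strictly smaller than the class for the shrinking projection method. We leave its exact description open.
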